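# Function Values Raise the Optimal Order of Deterministic Methods for Uniformly Convex Problems with Directionally Differentiable Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uniformly convex functions on $R^n$, $n\ge2$, whose gradient is Lipschitz continuous and is directionally differentiable of degree $1+p$ at the minimizer, $0<p\le1$. A method built on the function-value term of the Wei–Li–Qi secant equation has R-order $(1+p)^{1/(n+1)}$ per evaluation of $f$ and $\nabla f$. The main result is that no deterministic method without function values has order above $(1+p/2)^{1/(n-1)}$ on this class, even if its memory is unlimited and every evaluation returns the derivatives of all orders. So for $n\ge4$, values and gradients do better on this class than all derivatives together. With values, no deterministic method exceeds $(1+p)^{1/n}$, and this order is attained when the minimum value is known.

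**Key words** unconstrained optimization, modified secant equation, function values, order of convergence, lower bound

## 1 Introduction

The problem treated here is
$$\min\{f(x)\mid x\in R^n\}.\tag{1.1}$$
We write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $G$ for the Hessian where it exists. The BFGS update makes no use of the values of $f$. Wei, Li and Qi [1] brought them in through the trapezoid defect
$$\vartheta(x,x')=2[f(x)-f(x')]+(g(x)+g(x'))^T(x'-x).$$
With $A_k=\vartheta(x_k,x_{k+1})/\|s_k\|^2$ and $y_k^*=y_k+A_ks_k$, their WLQBFGS update is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{D_k},\tag{1.2}$$
where $D_k=s_k^Ty_k^*$. Xiao and Ye [2] took $D_k=s_k^Ty_k$ instead (MBFGS). They gave a global convergence theorem for uniformly convex functions and measured a saving of about 2% over BFGS. Related corrections are studied in [3~5].

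The convergence theorems for these updates show that the good properties of BFGS survive. They leave open the question behind the whole approach: can function values achieve something that derivatives cannot? An answer requires a lower bound for every method that ignores values.

In one variable, the gain from Hermite interpolation is classical, and values also reduce the cost of finding stationary points of nonconvex functions [6]. In high dimension, the exact lower bound for smooth strongly convex minimization allows values but is attained without them [7]. Orders of secant-type methods for smooth problems are studied in [8,9], and superlinear methods for less regular problems in [10~13]. We know of no earlier separation, for uniformly convex functions with Lipschitz gradient, whose effect on the number of evaluations persists as $n$ grows.

Let $\mathcal F_p$, $0<p\le1$, be the class of uniformly convex functions whose gradient is Lipschitz and is directionally differentiable of degree $1+p$ at the minimizer $x^*$ (Assumptions 2.1 and 2.2). A *method* chooses evaluation points $z_1,z_2,\dots$ and gives an estimate $\hat x_N$ after $N$ evaluations. Both $z_{N+1}$ and $\hat x_N$ are arbitrary deterministic functions of the first $N$ answers.

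- For a *D-method*, the answer at $z$ is the germ of $g$ at $z$. It contains every derivative of $f$ that exists there, but not $f(z)$.
- For a *V-method*, the answer is the germ of $f$ at $z$.

A method has *order* $\rho$ if for each $f\in\mathcal F_p$ there is $c>0$ with $\|\hat x_N-x^*\|\le\exp(-c\rho^N)$ for all large $N$. Let $\rho_D$ and $\rho_V$ be the suprema of the orders of the two kinds of method. We prove, for $n\ge2$,
$$(1+\tfrac p2)^{\frac1{n+1}}\le\rho_D\le(1+\tfrac p2)^{\frac1{n-1}},\qquad(1+p)^{\frac1{n+1}}\le\rho_V\le(1+p)^{\frac1n}.\tag{1.3}$$
In particular $\rho_D<\rho_V$ for $n\ge4$. As $n\to\infty$, the share of evaluations saved by function values tends to a limit between 41% and 50%.

The two left inequalities need no second derivatives. They come from the identity
$$y^T(x^*-x)=-g(x)^Ts+\vartheta(x,x+s)+\vartheta(x+s,x^*)-\vartheta(x,x^*),\tag{1.4}$$
where $y=g(x+s)-g(x)$, which follows by expanding the right side. The last two terms are small on $\mathcal F_p$. Thus the term of [1,2] turns each secant pair into a nearly exact linear equation for $x^*$. This leads to an algorithm with two variants.

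**Algorithm MC** (modified conjugacy)

**Step 0** Take $x_1\in R^n$, select variant V or D, and put $k=1$.

**Step 1** Stop if $g_k=0$. Let $h_k=\|g_k\|$ in variant V and $h_k=\|g_k\|^{1+p/2}$ in variant D.

**Step 2** For $j=1,\dots,n$, choose $s^j$ of length $h_k$ orthogonal to $y^1,\dots,y^{j-1}$, and compute $y^j=g(x_k+s^j)-g_k$.

**Step 3** Find $d_k$ from
$$(y^j)^Td_k=-g_k^Ts^j+\vartheta(x_k,x_k+s^j),\qquad j=1,\dots,n.$$
In variant D, omit the last term.

**Step 4** If $\|g(x_k+d_k)\|\le\frac12\|g_k\|$, let $x_{k+1}=x_k+d_k$. Otherwise let $x_{k+1}=x_k-\alpha g_k$, with the first $\alpha\in\{\frac12,\frac14,\dots\}$ for which $\|g(x_k-\alpha g_k)\|^2\le(1-\alpha^2)\|g_k\|^2$.

**Step 5** Increase $k$ by one and return to Step 1.

Solving Euler's identity for the minimizer is due to Jacobson and Oksman [14]. Charisopoulos and Davis [12] used an approximate form of it to obtain superlinear convergence on sharp problems with known minimum value. Algorithm MC adapts these ideas and serves to make (1.3) two-sided. Our main contribution is the pair of right inequalities in (1.3). Their proof uses a resisting oracle in the sense of [15] and interpolation of Whitney type.

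We claim no separation for randomized methods, for smooth functions, or under the stronger hypothesis of $p$-order semismoothness [10]. The small gaps in the exponents of (1.3) remain open, except that the order with values is exactly $(1+p)^{1/n}$ when the minimum value is known.

Section 2 analyzes Algorithm MC. Section 3 proves the lower bounds on the error. Section 4 tabulates the gain and shows that BFGS, WLQBFGS and MBFGS can converge only linearly on $\mathcal F_p$.

## 2 Global convergence analysis

The class $\mathcal F_p$ is defined by two assumptions.

**Assumption 2.1** $f$ is continuously differentiable, and there are $0<\lambda\le L$ such that for all $x,x'$,
$$(g(x)-g(x'))^T(x-x')\ge\lambda\|x-x'\|^2,\qquad\|g(x)-g(x')\|\le L\|x-x'\|.$$

**Assumption 2.2** The limit $g'(x^*;\xi)=\lim_{t\downarrow0}g(x^*+t\xi)/t$ exists for every $\xi$, and there is $M\ge0$ such that for all small $\xi$,
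$$\|g(x^*+\xi)-g'(x^*;\xi)\|\le M\|\xi\|^{1+p}.$$

For $p=1$ this is the directional differentiability of degree 2 used in [16]. The map $g'(x^*;\cdot)$ is positively homogeneous but need not be linear.

**Lemma 2.1** For any function with an $L$-Lipschitz gradient, $|\vartheta(x,x')|\le L\|x-x'\|^2$. If $f\in\mathcal F_p$, then $|\vartheta(x,x^*)|\le2M\|x-x^*\|^{2+p}$ near $x^*$.

**Proof** The defect is the difference of two first-order Taylor remainders, each at most $\frac L2\|x-x'\|^2$ in absolute value. For the second claim,
$$\vartheta(x^*+\xi,x^*)=2\int_0^1g(x^*+t\xi)^T\xi\,dt-g(x^*+\xi)^T\xi.$$
The right side becomes zero when each $g(x^*+t\xi)$, $0\le t\le 1$, is replaced by $tg'(x^*;\xi)$. This replacement changes it by at most $(\frac2{2+p}+1)M\|\xi\|^{2+p}$. ∎

**Lemma 2.2** Under Assumption 2.1, the matrix $Y=[y^1,\dots,y^n]$ is nonsingular and $\|Y^{-1}\|\le(\sqrt nL)^{n-1}/(\lambda^nh_k)$.

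**Proof** The distance of $y^j$ from the span of its predecessors is at least $(s^j)^Ty^j/h_k\ge\lambda h_k$. So $|\det Y|\ge(\lambda h_k)^n$, while $\|Y\|\le\sqrt nLh_k$. ∎

**Theorem 2.1** Let $f\in\mathcal F_p$. Put $\gamma=1+p$ in variant V and $\gamma=1+p/2$ in variant D. From any starting point, Algorithm MC stops at $x^*$ or converges to it. For all large $k$, an iteration costs $n+1$ evaluations and
$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^\gamma.\tag{2.1}$$
If $f(x^*)$ is known, variant V can be run with $n$ evaluations per iteration, and (2.1) still holds.

**Proof** Assumption 2.1 gives $\|g(x_k-\alpha g_k)\|^2\le(1-2\lambda\alpha+L^2\alpha^2)\|g_k\|^2$. So the backtracking test holds for $\alpha\le2\lambda/(1+L^2)$, and $\|g_k\|$ decreases at least geometrically.

Let $e=\|x_k-x^*\|$, so that $\lambda e\le\|g_k\|\le Le$. By (1.4) and the two lemmas,
$$\|x_k+d_k-x^*\|=\begin{cases}O(e^{2+p}/h_k)&\text{in variant V},\\O(h_k+e^{2+p}/h_k)&\text{in variant D}.\end{cases}$$
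Both bounds are $O(e^\gamma)$. The first test in Step 4 therefore succeeds for all large $k$, which gives (2.1) and the evaluation count.

If $f(x^*)$ is known, skip the first probe, put $y^1=g_k$, and use $g_k^Td_k=-2[f(x_k)-f(x^*)]$ as the first equation. Its residual at $x^*-x_k$ is $\vartheta(x_k,x^*)$. Since $\|y^1\|=h_k$, we still have $\|Y^{-1}\|=O(1/h_k)$, and the argument is unchanged. ∎

Taking the latest iterate as $\hat x_N$ proves the left inequalities in (1.3).

## 3 Lower bound analysis

Fix $n\ge2$ and $0<\eta\le1/100$. We treat two cases together:
$$\text{Case D: }\gamma=1+p/2,\ m=n-1;\qquad\text{Case V: }\gamma=1+p,\ m=n.$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. The letter $C$ denotes constants that depend only on $\chi$.

The hard function will be the convex conjugate $f=\Phi^*$ of a function $\Phi$ for which $\nabla\Phi-\mathrm{id}$ is $\eta$-Lipschitz. Then
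$$g=(\nabla\Phi)^{-1},\qquad x^*=\nabla\Phi(0),\qquad f(x)=x^Tv-\Phi(v)\ \text{ for }v=g(x).\tag{3.1}$$
We repeatedly add to $\Phi$ a function that moves $x^*$ but is constant near all the gradients already reported. The obstacle is a pair of reported gradients on a common ray, since by homogeneity such a pair nearly locates $x^*$. The labels introduced below keep this from happening.

A *perturbation of direction $d$ and size $H$* is a function
$$\Psi(v)=d^Tv+P(v)+R(v),\qquad\|d\|=1,$$
with the following properties. The function $P$ is positively homogeneous of degree 2 and smooth away from 0. The function $R$ is smooth and vanishes near 0. For $v\ne0$,
$$\|\nabla^2P(v)\|+\|\nabla^2R(v)\|\le H,\qquad\|\nabla R(v)\|\le H\|v\|^{1+p}.$$
In particular $\nabla\Psi$ is $H$-Lipschitz and $\nabla\Psi(0)=d$.

The reported gradients are $v_j=r_ju_j$, $j=1,\dots,k$, with $r_j>0$ and $\|u_j\|=1$. Each carries a real label $a_j$. A set of indices is *$\Lambda$-regular* if for all $i,j$ in it,
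$$r_j\ge\frac1\Lambda,\quad0\le a_j\le\Lambda,\quad\Big|a_j-\frac1{r_j}\Big|\le\Lambda r_j^p,\quad|a_i-a_j|\le\Lambda\|u_i-u_j\|.$$
This property persists when $\Lambda$ increases.

The indices are divided into *old* ones, which come first, and *new* ones. We maintain the following condition.

**(S)** $\Lambda_0\ge1$, $\Lambda\ge12(k+1)\Lambda_0^\gamma$, and $\{1,\dots,k\}$ is $\Lambda$-regular. In Case D the old indices are $\Lambda_0$-regular. In Case V they satisfy $a_j=0$ and $r_j\ge1/\Lambda_0$.

We also maintain a *cover*. This is a list of closed balls, centered at some of the $v_j$ in increasing order of $j$, whose interiors together contain $v_1,\dots,v_k$. The radius $\varrho_j$ of the ball centered at $v_j$ must satisfy
$$\varrho_j\le\min\{r_j^{1+p},\sigma_j/4\},\qquad\sigma_j=\min\{r_j,\ \mathrm{dist}(v_j,\text{earlier balls})\}.\tag{3.2}$$

**Lemma 3.1** Let $0\le K\le\Lambda$ with $\Lambda>0$, and let $d$ be a unit vector orthogonal to $u_j$ for all new $j$. Suppose that $0\le a_j\le\Lambda$ and $|a_i-a_j|\le\Lambda\|u_i-u_j\|$ for all $i,j$. Suppose that the same bounds hold with $K$ in place of $\Lambda$ for old $i,j$. Then there is a function $P$, positively homogeneous of degree 2 and smooth away from 0, such that $\|\nabla^2P\|\le C^k\Lambda$ and
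$$\nabla P(u_j)=-a_jd+\delta_ju_j.\tag{3.3}$$
Here $\delta_j=0$ for new $j$, and $|\delta_j|\le3kK^2/\Lambda$ for old $j$.

**Proof** We use conical bumps. Let $\|u\|=1$, $0<\tau\le2$, $\|w\|\le E\tau$ and $|u^Tw|\le E\tau^2$. Put
$$Q(v)=\chi\Big(\frac1\tau\Big\|\frac v{\|v\|}-u\Big\|\Big)\Big[(w^Tv)(u^Tv)-\tfrac12(w^Tu)(u^Tv)^2\Big].$$
Then $\nabla Q(u)=w$, and $Q$ vanishes near every unit vector at distance at least $\tau$ from $u$. At unit vectors in the support, the bracket and its first two derivatives are $O(E\tau^2)$, $O(E\tau)$ and $O(E)$. Hence $\|\nabla^2Q\|\le CE$.

We treat the indices one at a time, the new ones first. For the first index, use a bump with $\tau=1$ and take $\delta_j=0$.

Suppose that $P$ satisfies (3.3) at the treated indices and that $\|\nabla^2P\|\le H$, where $H\ge\Lambda$. Let $j$ be the next index, let $u_l$ be the nearest treated vector, and put $\tau=\|u_j-u_l\|$. By (3.3), $|\delta_l|\le2H$. If $\tau=0$, take $\delta_j=\delta_l$ and leave $P$ unchanged. Otherwise put
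$$\beta=a_jd^Tu_l-a_ld^Tu_j.$$
There are three possibilities.

- If both indices are new, then $\beta=0$.
- If both are old, then $|\beta|\le2K\tau$.
- If $l$ is new and $j$ is old, then $|\beta|=a_l|d^T(u_j-u_l)|\le(K+\Lambda\tau)\tau$.

Define $\delta_j=\delta_l+\beta$ if $\tau\le K/\Lambda$, and $\delta_j=\delta_l$ otherwise. From $|\beta|\le2K\tau+\Lambda\tau^2$ we get
$$|\delta_j-\delta_l|\le\min\{3K^2/\Lambda,\,3\Lambda\tau\},\qquad|\delta_j-\delta_l-\beta|\le3\Lambda\tau^2.$$
This gives the asserted bounds on $\delta_j$.

The correction needed at $u_j$ is $w=-a_jd+\delta_ju_j-\nabla P(u_j)$. Subtracting (3.3) at $l$ shows that $\|w\|\le7H\tau$. By Euler's identity, $u_j^T\nabla P(u_l)-u_l^T\nabla P(u_j)$ is the trapezoid defect of $P$ at $(u_l,u_j)$. By Lemma 2.1 it is at most $H\tau^2$ in absolute value. Using (3.3) at $l$ again, together with $u_l^Tu_j=1-\tau^2/2$, we obtain
$$|u_l^Tw|\le\big|(\delta_j-\delta_l)(1-\tau^2/2)-\beta\big|+H\tau^2\le7H\tau^2.$$
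Thus $|u_j^Tw|\le14H\tau^2$. Adding the bump at $u_j$ with $E=14H$ establishes (3.3) at $j$ and preserves it at the treated indices. The Hessian bound is multiplied by at most $C$. ∎

The next lemma is where the exponent $1+p/2$ arises.

**Lemma 3.2** Let (S) hold, let a cover be given, and let $d$ be a unit vector orthogonal to all new $v_j$. There is a perturbation $\Psi$ of direction $d$ and size $H=C_0^{k+1}\Lambda$, where $C_0\ge1$ is an absolute constant, with two properties.

(i) $\Psi$ is constant on each ball of the cover. In Case V it is zero there.

(ii) For all $v\ne0$ and $l\le k$,
$$\|\nabla\Psi(v)-\mu_l(v)d\|\le\tfrac14|\mu_l(v)|+HE_l(v),\tag{3.4}$$
where $\mu_l(v)=1-a_l\|v\|$ and $E_l(v)=\big\|v-\|v\|u_l\big\|+\|v\|^{1+p}$.

**Proof** Take $P$ from Lemma 3.1, with $K=\Lambda_0$ in Case D and $K=0$ in Case V. In Case V all $\delta_j$ vanish. In Case D, the inequality $\Lambda\ge12k\Lambda_0^{1+p/2}$ gives
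$$|\delta_j|\le3k\Lambda_0^2/\Lambda\le\min\{\Lambda_0/4,\ \tfrac12\Lambda\Lambda_0^{-p}\}.\tag{3.5}$$
Only old indices can have $\delta_j\ne0$, and for them $r_j\ge1/\Lambda_0$. So in both cases
$$\|d+\nabla P(v_j)\|=\|(1-a_jr_j)d+\delta_jv_j\|\le2\Lambda r_j^{1+p}.\tag{3.6}$$

Start with $R=0$ in Case D, and with $R(v)=(\chi(\Lambda_0\|v\|)-1)d^Tv$ in Case V. The latter vanishes for $\|v\|\le1/(4\Lambda_0)$ and satisfies $\|\nabla R\|\le C$ and $\|\nabla^2R\|\le C\Lambda_0$. Since $\Lambda\ge\Lambda_0^{1+p}$ in Case V, the initial $\Psi$ has size at most $C^{k+1}\Lambda$ in either case.

Now treat the balls in their listed order. Suppose that $\Psi$ has size $H'\ge\Lambda$ and is constant on each earlier ball. Let $v_j$ be the next center and put $w=\nabla\Psi(v_j)$. By (3.6), $\|w\|\le3H'r_j^{1+p}$. Also $\|w\|\le2H'\sigma_j$, because $\nabla\Psi$ vanishes on the earlier balls and $\|w\|\le1+H'r_j\le2H'r_j$.

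First subtract from $R$ the function
$$\chi(\|v-v_j\|/\sigma_j)\,w^T(v-v_j).\tag{3.7}$$
Its gradient is bounded by $C\|w\|$ and its Hessian by $C\|w\|/\sigma_j$. Its support avoids the earlier balls and lies in $\{\|v\|\ge r_j/2\}$. So the new $\Psi$ has size $CH'$, and $\nabla\Psi(v_j)=0$.

Next, with this new $\Psi$, subtract from $R$ the function
$$\chi\big(\|v-v_j\|/(4\varrho_j)\big)\,(\Psi(v)-\Psi(v_j)).\tag{3.8}$$
Its support lies within $2\varrho_j\le\sigma_j/2$ of $v_j$. On that support, $\Psi-\Psi(v_j)=O(H'\varrho_j^2)$ and $\nabla\Psi=O(H'\varrho_j)$. Hence (3.8) has Hessian $O(H')$ and gradient $O(H'\varrho_j)=O(H'r_j^{1+p})$. Now $\Psi$ is constant on the present ball as well, and its size is at most $CH'$.

In Case V we must check that these constants are zero. Initially $\Psi(v)=\chi(\Lambda_0\|v\|)d^Tv+P(v)$. By (3.3) and Euler's identity:

- $\Psi$ vanishes at every $v_j$;
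- $\nabla\Psi$ vanishes at the old $v_j$;
- $\nabla\Psi$ is a multiple of $d$ at the new $v_j$.

Both operations preserve these three facts at the present center and at the later ones. Indeed, (3.7) is zero when the center is old. When the center is new, (3.7) is a smooth multiple of $d^Tv$, and all later centers lie in $d^\perp$. Subtracting (3.8) merely multiplies $\Psi$ by a smooth function. This proves (i).

For (ii), let $r=\|v\|$, and let $H'\ge\Lambda$ be the final size. Comparing $\nabla P(v)$ with $\nabla P(ru_l)=-a_lrd+\delta_lru_l$ gives
$$\|\nabla\Psi(v)-\mu_l(v)d\|\le|\delta_l|r+H'E_l(v).$$
Suppose $\delta_l\ne0$, so that $l$ is old and we are in Case D. If $r\ge1/(2\Lambda_0)$, then (3.5) gives $|\delta_l|r\le\Lambda r^{1+p}$. If $r<1/(2\Lambda_0)$, then $\mu_l(v)\ge\frac12$ and $|\delta_l|r\le\frac18$. Thus (3.4) holds for any $H\ge2H'$. ∎

**Lemma 3.3** Let $\Psi,d,H$ be as in Lemma 3.2, and let $0<T\le\eta/H$. Suppose that $\nabla(\Phi+t\Psi)-\mathrm{id}$ is $\eta$-Lipschitz for $0\le t\le T$. For a given $z$, let $v(t)$ solve $\nabla(\Phi+t\Psi)(v)=z$. Assume that $\|v(0)\|\ge1/\Lambda$ and $d^Tv(0)=0$.

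Then there are $t\in[0,T]$ and a label $a_{k+1}$ such that, with $v_{k+1}=v(t)$, the set $\{1,\dots,k+1\}$ is $\Lambda'$-regular for $\Lambda'=6(k+1)/T$.

**Proof** Note that $\Lambda'\ge600H$. Put $w=\nabla\Psi(v(0))$, so that $\|w\|\le2H\|v(0)\|$. Subtracting the equations for $v(t)$ and $v(t')$ gives
$$\|v(t)-v(t')+(t-t')\nabla\Psi(v(t'))\|\le\eta\|v(t)-v(t')\|.$$
With $t'=0$ and $TH\le\eta\le0.01$, this yields
$$\|v(t)-v(0)\|\le0.03\|v(0)\|,\qquad\|\nabla\Psi(v(t))-w\|\le0.02\|w\|.\tag{3.9}$$
For general $t'$ it then yields
$$\|v(t)-v(t')+(t-t')w\|\le0.04|t-t'|\,\|w\|.\tag{3.10}$$

Call $t$ *bad for $l$* if $\mu=\mu_l(v(t))$ satisfies $|\mu|>\Lambda'E_l(v(t))$. In that event (3.4) gives $\|\nabla\Psi(v(t))-\mu d\|\le0.26|\mu|$. By (3.9),
$$0<|\mu|\le1.4\|w\|,\qquad\|w\|\le1.3|\mu|,\qquad\|w-\mu d\|\le0.29|\mu|.$$
It follows that
$$\big\|v(t)-\|v(t)\|u_l\big\|\le1.4\|w\|/\Lambda'.\tag{3.11}$$
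Combining (3.11) with (3.9), $d^Tv(0)=0$ and $\|w\|\le2H\|v(0)\|$, we get $|d^Tu_l|\le0.04$. Hence the distance of $w$ from the line spanned by $u_l$ is at least $0.7|\mu|\ge0.53\|w\|$.

Suppose $t$ and $t'$ are both bad for $l$. By (3.10), the distance of $v(t)-v(t')$ from that line is at least $0.49|t-t'|\,\|w\|$. By (3.11), it is at most $2.8\|w\|/\Lambda'$. Therefore $|t-t'|<6/\Lambda'=T/(k+1)$.

So among the $k+1$ numbers $iT/(k+1)$, $i=0,\dots,k$, there is one that is bad for no $l$. For this $t$, write $v(t)=ru$ with $\|u\|=1$. Then $r\ge0.97/\Lambda\ge1/\Lambda'$, and
$$|1/r-a_l|\le\Lambda'(\|u-u_l\|+r^p),\qquad l=1,\dots,k.$$
Consequently the intervals
$$[0,\Lambda'],\qquad\{a:|a-1/r|\le\Lambda'r^p\},\qquad\{a:|a-a_l|\le\Lambda'\|u-u_l\|\}\quad(l\le k)$$
intersect pairwise. They therefore have a common point, which we take as $a_{k+1}$. ∎

**Theorem 3.1** Let $n\ge2$, $0<p\le1$ and $0<\eta\le1/100$. There is a constant $c_1=c_1(n,p,\eta)$ with the following property. For every deterministic D-method there is $f\in\mathcal F_p$ such that
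$$\|\hat x_N-x^*\|\ge\exp\big(-c_1(1+p/2)^{N/(n-1)}\big)\quad\text{for all }N\ge0.$$
For every deterministic V-method there is $f\in\mathcal F_p$ such that
$$\|\hat x_N-x^*\|\ge\exp\big(-c_1(1+p)^{N/n}\big)\quad\text{for all }N\ge0.$$
The same bounds hold for $z_{N+1}$. In both cases $f$ can be chosen so that:

- $f(x^*)=0$, $\|x^*\|\le\eta$, and Assumption 2.2 holds with $M=2\eta$;
- on $R^n\setminus\{x^*\}$, $f$ is $C^2$ and $\|G-I\|\le2\eta$;
- $f$ is $C^\infty$ near every evaluation point, and $g$ is semismooth.

**Proof** Start with $k=0$, $\Lambda=1$, $\Phi(v)=\frac12\|v\|^2$ and an empty cover. Group the evaluations into stages of $m$ consecutive ones.

*Opening a stage.* Declare all existing indices old. Set $\Lambda_0=\Lambda$, and then replace $\Lambda$ by $12(k+n)\Lambda_0^\gamma$. In Case V, also reset all labels to zero. The zero labels are $\Lambda$-regular, since $1/r_j\le\Lambda_0^{1+p}r_j^p$. Thus (S) holds, and its lower bound on $\Lambda$ remains valid throughout the stage.

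Suppose that $k$ answers have been given, so that $z_{k+1}$ and $\hat x_k$ are determined. There are at most $m-1$ new indices. We make two moves. Each applies Lemma 3.2 with the current $\Lambda$, puts $T=\eta2^{-k-2}/H$, and adds $t\Psi$ to $\Phi$ for some $t\in[0,T]$. The products $TH$ over all moves sum to at most $\eta$. Hence $\nabla\Phi-\mathrm{id}$ stays $\eta$-Lipschitz for every such choice of $t$.

*First move.* Choose $d$ orthogonal to the new $v_j$. Choose $t\in\{0,T/2,T\}$ so that $\nabla\Phi(0)+td$ is at distance at least $T/4$ from both $z_{k+1}$ and $\hat x_k$. This is possible because each of these two points excludes at most one choice.

After the move, the solution $v$ of $\nabla\Phi(v)=z_{k+1}$ satisfies $\|v\|\ge T/5$. Replace $\Lambda$ by $5/T$, and denote this number by $\Lambda_k^*$.

*Second move.* Suppose there are at most $n-2$ new indices. Choose $d$ orthogonal to the new $v_j$ and to $v$. Take $t$, $v_{k+1}$ and $a_{k+1}$ from Lemma 3.3, replace $\Lambda$ by $\Lambda'$, and declare $k+1$ new. Condition (S) is preserved for the rest of the stage.

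The only other possibility is the last evaluation of a stage in Case V. There we omit the second move and put $v_{k+1}=v$. No label is needed, because the next stage resets all labels and uses only the bounds $r_j\ge1/\Lambda$.

*The answer.* Report the germ at $z_{k+1}$ of $\nabla\Phi^*$ in Case D, or of $\Phi^*$ in Case V. Then update the cover as follows.

1. If $v_{k+1}$ lies on the boundary of a ball, shrink that ball slightly.
2. If $v_{k+1}$ now lies in no ball, append a ball centered at it that satisfies (3.2).
3. Fix a closed ball $U_{k+1}$ of positive radius about $v_{k+1}$, contained in the interior of a ball of the cover.

All shrinkings are taken so slight that every $U_j$ stays in the interior of its ball. Shrinking preserves (3.2).

*The limit function.* Every coefficient satisfies $t\le T\le TH$, so the series of perturbations converges. Its sum gives
$$\Phi(v)=\tfrac12\|v\|^2+(x^*)^Tv+P(v)+R(v),\qquad\|x^*\|\le\eta.$$
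Here $P$ is positively homogeneous of degree 2, both $P$ and $R$ are $C^2$ away from 0, and
$$\|\nabla^2P\|+\|\nabla^2R\|\le\eta,\qquad\|\nabla R(v)\|\le\eta\|v\|^{1+p}.$$

Let $f=\Phi^*$. By (3.1), $x^*$ is its minimizer, $f(x^*)=0$, and Assumption 2.1 holds. Off $x^*$, $f$ is $C^2$ with $\|G-I\|\le2\eta$.

The map $\Gamma=(\mathrm{id}+\nabla P)^{-1}$ is positively homogeneous and $(1-\eta)^{-1}$-Lipschitz. For $v=g(x^*+\xi)$ we have $v=\Gamma(\xi-\nabla R(v))$ and $\|v\|\le\|\xi\|/(1-\eta)$. Hence
$$\|g(x^*+\xi)-\Gamma(\xi)\|\le2\eta\|\xi\|^{1+p}.$$
So $f\in\mathcal F_p$, with $g'(x^*;\cdot)=\Gamma$.

Each summand of $R$ vanishes near 0, so $\nabla^2R(v)\to0$ as $v\to0$. Since $\nabla^2P(v)v=\nabla P(v)$, it follows that $\nabla^2\Phi(v)v-\xi=o(\|v\|)$. Equivalently, $G(x^*+\xi)\xi-g(x^*+\xi)=o(\|\xi\|)$. Thus $g$ is semismooth at $x^*$, and it is $C^1$ elsewhere.

Every perturbation added after the $j$-th answer is constant on $U_j$, and is zero there in Case V. By (3.1), all the answers are therefore correct for $f$, and $f$ is $C^\infty$ near each $z_j$. So the method, applied to $f$, produces exactly the points used above.

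*The error.* After the first move for a given $k$, the point $\nabla\Phi(0)$ is at distance at least $5/(4\Lambda_k^*)$ from $\hat x_k$ and $z_{k+1}$. Every later move has $H\ge\Lambda_k^*$, so the later moves together shift $\nabla\Phi(0)$ by at most $\eta/\Lambda_k^*$. Hence
$$\min\{\|\hat x_k-x^*\|,\ \|z_{k+1}-x^*\|\}\ge1/\Lambda_k^*.\tag{3.12}$$

A move multiplies $\Lambda$ by at most $6(k+1)2^{k+2}C_0^{k+1}/\eta$. Let $\ell_i$ be the value of $\ln\Lambda$ at the end of stage $i$. Then $\ell_0=0$ and $\ell_i\le\gamma\ell_{i-1}+c_2i$, where $c_2$ depends only on $n$ and $\eta$. Thus
$$\ell_i\le c_2\gamma^i\sum_{j\ge1}j\gamma^{-j}.$$
Evaluation $k+1$ belongs to a stage $i\le k/m+1$. So $\ln\Lambda_k^*\le c_1\gamma^{k/m}$, and (3.12) completes the proof. ∎

**Corollary 3.1** For deterministic methods on $\mathcal F_p$, with $n\ge2$ and $0<p\le1$, the inequalities (1.3) hold. Moreover:

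(i) $\rho_D<\rho_V$ for $n\ge4$.

(ii) As $n\to\infty$,
$$\frac{\ln\rho_D}{\ln\rho_V}\longrightarrow\frac{\ln(1+p/2)}{\ln(1+p)}\in\big(\tfrac12,\ \log_2\tfrac32\big].$$

(iii) On the subclass with $f(x^*)=0$, the optimal order of V-methods is exactly $(1+p)^{1/n}$. It is attained with values and gradients alone.

**Proof** Theorems 2.1 and 3.1 give (1.3), part (iii), and the limit in (ii). Let $\omega=\log_2\frac32<0.585$. The concave function $(1+p)^\omega$ agrees with $1+p/2$ at $p=0$ and $p=1$. Hence
$$\sqrt{1+p}<1+p/2\le(1+p)^\omega.$$
This gives the range in (ii). It also gives (i), because $0.585(n+1)<n-1$ for $n\ge4$. ∎

## 4 Numerical comparison

The figures in this section are computed from the formulas above; they are not experiments.

To reach accuracy $\varepsilon$ on $f\in\mathcal F_p$, variant V needs at most
$$(n+1)\frac{\ln\ln(1/\varepsilon)}{\ln(1+p)}+O(1)$$
evaluations as $\varepsilon\to0$. On its hard function, every deterministic D-method needs at least
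$$(n-1)\frac{\ln\ln(1/\varepsilon)}{\ln(1+p/2)}-O(1).$$
Table 1 gives the limiting ratio of these two bounds. Its last column uses the cost $NF+5NG$ of [2], where $NF$ and $NG$ count function and gradient evaluations. Higher derivatives are charged nothing.

**Table 1** Variant V against all deterministic D-methods on $\mathcal F_1$

| $n$ | Order of variant V | Upper bound on $\rho_D$ | Ratio of evaluations | Ratio of costs |
|---|---|---|---|---|
| 4 | 1.1487 | 1.1447 | 0.975 | 1.170 |
| 10 | 1.0650 | 1.0461 | 0.715 | 0.858 |
| 100 | 1.0069 | 1.0041 | 0.597 | 0.716 |
| $\to\infty$ | | | 0.585 | 0.702 |

The gain depends on how $\vartheta$ is used. Inserting it into (1.2) does not even guarantee superlinear convergence on $\mathcal F_p$. The example below is modeled on the BFGS spiral for the Euclidean norm in [17].

**Proposition 4.1** Let $n=2$. For each of BFGS, WLQBFGS and MBFGS with exact line searches, there are a function $f\in\mathcal F_1$ with $M=0$, a starting point, and a positive definite initial matrix such that
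$$\|x_{k+1}-x^*\|=t\|x_k-x^*\|\quad\text{for all }k,$$
with a fixed $t\in(0.3,0.62)$. On the same function, variant V reaches $x^*$ in one iteration.

**Proof** Identify $R^2$ with the complex plane. Let $\varphi=2\pi/5$ and $0<b\le\cot\varphi<\frac13$. Put $f(re^{i\theta})=\frac12r^2q(\theta)$, where $q$ has period $\varphi$ and
$$q(\theta)=\begin{cases}1+2b\theta(1-\theta),&0\le\theta\le1,\\1-2b(\theta-1)(\varphi-\theta)/(\varphi-1),&1\le\theta\le\varphi.\end{cases}$$
The function $q$ is $C^1$. In the polar frame, the Hessian of $f$ has diagonal entries $q$ and $q+q''/2$, and off-diagonal entry $q'/2$. The diagonal entries are at least $1$ and $\frac13$ on the first piece, and both are at least $0.95$ on the second. Also $|q'/2|\le\frac13$. So Assumption 2.1 holds, $x^*=0$, and $M=0$ by homogeneity. On the five rays $\theta=j\varphi$ we have $g(x)=(1+ib)x$.

Let $t=\cos\varphi+b\sin\varphi$ and $x_k=(te^{-i\varphi})^k$. Direct calculation gives
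$$g_{k+1}^Ts_k=0,\qquad y_k=(1+ib)s_k,\qquad A_k=A=-\frac{2bt}{(1+b^2)\sin\varphi}.$$
Put $\kappa=0$ for BFGS and $\kappa=1$ for the other two methods. Then $s_{k+1}$ is orthogonal to $y_k+\kappa As_k$ precisely when
$$(1+\kappa A)\cos\varphi=b\sin\varphi.$$
The left side exceeds the right at $b=0$, and does not exceed it at $b=\cot\varphi$. So there is a root $b\in(0,\cot\varphi]$, which we fix. It satisfies $1+\kappa A>0$, and hence all three updates preserve positive definiteness.

For each update, $B_{k+1}s_k$ is a positive multiple of $y_k+\kappa As_k$. Since $g_{k+1}^Ts_k=0$, the next search direction is orthogonal to that vector. In the plane it is therefore parallel to $s_{k+1}$, and the exact search returns $x_{k+2}$.

As $g_0^Ts_0<0$, we can choose a positive definite $B_0$ with $B_0s_0=-g_0$, which starts the induction. The ratio satisfies $\cos\varphi<t\le2\cos\varphi$.

Finally, Euler's identity gives $\vartheta(x,x^*)=0$ for all $x$. By (1.4), Step 3 of variant V returns $x^*-x_k$ exactly. ∎

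## References

1 Wei Z, Li G, Qi L. New quasi-Newton methods for unconstrained optimization problems. Applied Mathematics and Computation, 2006, 175: 1156~1188.

2 Xiao Y, Ye H. A modified BFGS method with global convergence for unconstrained optimization problems. Guangxi Sciences, 2003, 10(4): 253~257, 261.

3 Yuan Y. A modified BFGS algorithm for unconstrained optimization. IMA Journal of Numerical Analysis, 1991, 11: 325~332.

4 Zhang J, Deng N, Chen L. New quasi-Newton equation and related methods for unconstrained optimization. Journal of Optimization Theory and Applications, 1999, 102: 147~167.

5 Wei Z, Yu G, Yuan G, Lian Z. The superlinear convergence of a modified BFGS-type method for unconstrained optimization. Computational Optimization and Applications, 2004, 29: 315~332.

6 Chewi S, Bubeck S, Salim A. On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory, 2023.

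7 Drori Y, Taylor A. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

8 Jankowska J. Theory of multivariate secant methods. SIAM Journal on Numerical Analysis, 1979, 16: 547~562.

9 Griewank A, Schlenkrich S, Walther A. A quasi-Newton method with optimal r-order without independence assumption. Matheon preprint, 2006.

10 Qi L, Sun J. A nonsmooth version of Newton's method. Mathematical Programming, 1993, 58: 353~367.

11 Potra F A, Qi L, Sun D. Secant methods for semismooth equations. Numerische Mathematik, 1998, 80: 305~324.

12 Charisopoulos V, Davis D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

13 Gebken B, Ulbrich M. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

14 Jacobson D H, Oksman W. An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions. Journal of Mathematical Analysis and Applications, 1972, 38: 535~552.

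15 Nemirovski A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983.

16 Qi L. Convergence analysis of some algorithms for solving nonsmooth equations. Mathematics of Operations Research, 1993, 18: 227~244.

17 Lewis A S, Overton M L. Nonsmooth optimization via quasi-Newton methods. Mathematical Programming, 2013, 141: 135~163.
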